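# Tight Sparsification Bounds for Hyper-Flow Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-flow diffusion and related spectral methods access a submodular hypergraph through the energy $\sum_e \vartheta_e f_e(x)^q$, where $f_e$ is the Lovász extension of the cut-cost of hyperedge $e$. We determine how many hyperedges are needed to preserve this energy. For symmetric submodular hypergraphs with $n$ nodes and edge size at most $\zeta$, and for every fixed $q\ge1$, the answer up to logarithmic factors is
$$n\cdot\min\{\zeta,\sqrt n\}^{q-1}.$$
In particular, spectral sparsifiers ($q=2$) have worst-case size $\tilde\Theta(n^{3/2})$, although $\tilde O(n)$ hyperedges preserve all cuts. The lower bound persists under polylogarithmic distortion. We also show that every sum of $q$-th powers of seminorms on $\mathbb R^n$ has a sparsifier with $\tilde O(n^{(q+1)/2})$ terms, and that this exponent is optimal for every $q\ge 1$.

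## 1 Introduction

A hyperedge can be split in many ways, and applications often assign different prices to different splits. Submodular hypergraphs [13] model this by attaching a submodular cut-cost to each hyperedge. Unit and cardinality-based cut-costs are the best-known special cases.

Fountoulakis, Li and Yang [6] introduced Hyper-Flow Diffusion (HFD) for this general model. HFD routes mass over hyperedges under an $\ell_p$ penalty. Its dual penalizes the energy $\sum_e\vartheta_e f_e(x)^q$, where $1/p+1/q=1$. The same energy defines the Laplacians of submodular hypergraphs [13]. A central point of [6] is that the clustering guarantee of HFD depends neither on the edge size nor on the type of cut-cost.

It is natural to ask whether the number of hyperedges that the diffusion needs is just as insensitive. Hypergraphs built from motifs can be very dense: the food network in [6] has under 130 nodes and over 140,000 hyperedges. For unit cut-costs, $\tilde O(n)$ reweighted hyperedges preserve the quadratic energy, whatever the edge size [8, 9, 11]. For arbitrary symmetric submodular cut-costs, $\tilde O(n)$ hyperedges preserve all cuts [7]. These two facts suggest that $\tilde O(n)$ should always suffice. We show that this fails for every $q>1$, and we find the correct bound.

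Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 explain the upper bounds, and Section 6 explains the lower bound. Complete proofs are in the appendices.

### 1.1 Our main contributions

We prove upper and lower bounds that match up to logarithmic factors, for every edge size and every fixed exponent $q\ge1$. The required number of hyperedges grows like $n\zeta^{q-1}$ until $\zeta$ reaches $\sqrt n$, and then stops growing. For $q=2$ this separates cut sparsification from spectral sparsification by a polynomial factor.

The upper bound has two independent parts. The bound $\tilde O(n^{(q+1)/2})$ holds for arbitrary seminorms, with no smoothness assumption. The bound $\tilde O(n\zeta^{q-1})$ uses submodularity, through a hierarchical decomposition of each cut-cost. Our results concern the size of sparsifiers. We do not claim a polynomial-time algorithm for computing the sampling probabilities.

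### 1.2 Previous work

Spectral sparsification of graphs originates with Spielman and Teng [18]. Soma and Yoshida [17] extended it to unit cut-cost hypergraphs. Kapralov, Krauthgamer, Tardos and Yoshida [9] obtained nearly linear size, which was improved to $O(\varepsilon^{-2}n\log n\log\zeta)$ in [8, 11].

The closest work is that of Jambulapati, Lee, Liu and Sidford [7]. They sparsify any sum of seminorms to $\tilde O(n/\varepsilon^2)$ terms, which settles the case $q=1$. Their bounds for $q>1$ depend on the distance to a uniformly smooth norm, which can be polynomial in $n$. To our knowledge, the best edge-size-independent bound for $q=2$ was $\tilde O(n^2)$, from sensitivity sampling and a union bound over a net. We know of no earlier polynomially superlinear lower bound for symmetric cut-costs.

We use several existing ideas. Lemma A.1 is the shift proof of the dual Sudakov inequality [10], as adapted to log-concave measures in [7]. Our decomposition is in the spirit of Räcke [15]. It uses the rank function of a tangle [16] and produces the polymatroidal cut functions of Chen, Orecchia and Tani [5]. Sparsifying through expanding pieces goes back to [18]. The cut-costs in our lower bound come from the matroids of Balcan and Harvey [1], taken in a different parameter range.

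## 2 Preliminaries and Notations

**Submodular hypergraph.** A hypergraph $H=(V,E,\mathcal W)$ has $n\ge2$ nodes and $m$ hyperedges, each of size at most $\zeta\le n$. Hyperedge $e$ has a weight $\vartheta_e>0$ and a submodular cut-cost $w_e:2^e\to\mathbb R_{\ge0}$ with $w_e(\emptyset)=0$. Throughout, cut-costs are *symmetric*: $w_e(S)=w_e(e\setminus S)$. This holds in [13] and in all examples of [6]. Without it, even directed graphs need $\Omega(n^2)$ edges. A symmetric cut-cost satisfies $w(A\cup B)\le w(A)+w(B)$ and $w(A\setmin B)\le w(A)+w(B)$.

**Lovász extension.** The function
$$f_e(x)=\int_{-\infty}^{\infty} w_e(\{v\in e:x_v>h\})\,dh$$
is a seminorm on $\mathbb R^V$, and $f_e(1_S)=w_e(S\cap e)$. Inequalities between cut-costs carry over to their extensions. If $\varphi:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz, then $f_e(\varphi\circ x)\le f_e(x)$. We write $\operatorname{osc}_P(x)=\max_{v\in P}x_v-\min_{v\in P}x_v$.

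**Polymatroid.** A polymatroid is a monotone submodular function $g:2^U\to\mathbb R_{\ge0}$ with $g(\emptyset)=0$. We put $\bar g(S)=\min\{g(S\cap U),g(U\setminus S)\}$. This is a symmetric submodular function [5].

**Energy and sparsifier.** The energy of $H$ is $\mathcal E(x)=\sum_e\vartheta_ef_e(x)^q$. A *reweighting* replaces $\vartheta$ by some $\vartheta'\ge0$, giving an energy $\mathcal E'$. Its *size* is the number of nonzero weights. It is an *$\varepsilon$-sparsifier* if $|\mathcal E'(x)-\mathcal E(x)|\le\varepsilon\mathcal E(x)$ for all $x$. The same terms apply to any sum of $q$-th powers of seminorms.

**Constants.** The exponent $q\ge1$ is fixed, and $0<\varepsilon\le1/2$. The letter $C$ denotes positive constants that depend only on $q$ and may change between occurrences.

## 3 Sparsifying the Diffusion Energy

Put $\rho=\min\{\zeta,\sqrt n\}$.

**Theorem 1.** *Every symmetric submodular hypergraph has an $\varepsilon$-sparsifier of size at most*
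$$C\,n\rho^{q-1}\,\varepsilon^{-\max\{2,q\}}\log^C(n/\varepsilon).$$

The matching lower bound uses only indicator vectors, and it tolerates a large distortion $D$.

**Theorem 2.** *For all $2\le\zeta\le n$ and $D\ge1$, there is a symmetric submodular hypergraph with at most $n$ nodes and edge size at most $\zeta$ with the following property. Every reweighting that satisfies*
$$\mathcal E(1_S)\le\mathcal E'(1_S)\le D\,\mathcal E(1_S)\qquad\text{for all }S\subseteq V$$
*has size at least $n\rho^{q-1}/(CD^{3q+1})$.*

Both theorems translate into statements about diffusion. Let $q>1$ and $p=q/(q-1)$. For a source $\Delta\ge0$ and a parameter $\sigma\ge0$, the optimal cost of HFD is [6]
$$\operatorname{val}(\Delta,\sigma)=\sup_{x\ge0}\ (\Delta-d)^Tx-\frac1q\mathcal E(x)-\frac\sigma q\sum_vd_vx_v^q,$$
where $d>0$ is the vector of sink capacities. Define $\operatorname{val}'$ using $\mathcal E'$ and the same $d$.

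**Corollary 3.** *An $\varepsilon$-sparsifier satisfies $(1+\varepsilon)^{1-p}\operatorname{val}\le\operatorname{val}'\le(1-\varepsilon)^{1-p}\operatorname{val}$ for all $\Delta$ and $\sigma$. Conversely, the lower bound of Theorem 2 applies to every reweighting with $\operatorname{val}'\le\operatorname{val}\le D^{p-1}\operatorname{val}'$ for all $\Delta$ at $\sigma=0$.*

## 4 Sparsification as a Covering Problem

Let $N_1,\dots,N_m$ be seminorms on $\mathbb R^n$. Put $\mathcal E=\sum_iN_i^q$ and $K=\{x:\mathcal E(x)\le1\}$. For a hypergraph we absorb $\vartheta_e^{1/q}$ into $w_e$ and take $N_e=f_e$.

A *$(k,A)$-partition* of a set is a partition into at most $\exp(k)$ cells whose *error*
$$\sum_i\ \sup\{N_i(x-y)^q:\ x,y\text{ in a common cell}\}$$
is at most $A$. A chaining argument turns such partitions into sparsifiers.

**Lemma 4.** *Let $J=O(\log(m/\varepsilon))$ be the least positive integer with $2^J\ge(J+1)m(2/\varepsilon)^{q+1}$. Suppose $K$ has a $(k,\Lambda/k)$-partition for each $k=1,2,4,\dots,2^J$. Then there is a $C\varepsilon$-sparsifier of size at most $C\Lambda J^3\varepsilon^{-\max\{2,q\}}$.*

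In what follows, $L=\log(4mn(1+k))$.

**Lemma 5.** *For arbitrary seminorms and every $k\ge1$, the set $K$ has a $(k,\,CL^Cn^{(q+1)/2}/k)$-partition.*

A volume argument proves this for $k\ge\sqrt n$. The difficult range is $k<\sqrt n$ with $q<2$, where one would like the seminorms to be smooth. We obtain smoothness by building each partition from a finer one. On the $\exp(2k)$ representatives of the finer partition, any seminorm agrees up to a constant with an $\ell_{4k}$-norm of linear functionals. That norm is smooth enough to halve the logarithm of the number of cells.

**Theorem 6.** *Every sum of $q$-th powers of seminorms on $\mathbb R^n$ has an $\varepsilon$-sparsifier of size at most $Cn^{(q+1)/2}\varepsilon^{-\max\{2,q\}}\log^C(n/\varepsilon)$.*

Theorem 2 with $\zeta=n$ shows that the exponent of $n$ is optimal.

## 5 Decomposing Submodular Hyperedges

For $q>2$, even sums of powers of linear functionals can require on the order of $n^{q/2}$ terms [4]. A bound that is nearly linear in $n$ must therefore use the structure of cuts. The next lemma splits a cut-cost into pieces, each of which works at a single scale.

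**Lemma 7.** *Every hyperedge $e$ has a finite family $\mathcal P_e$ of pieces with the following properties. A piece is a set $P\subseteq e$ together with a symmetric submodular cut-cost $w_P$, a scale $c_P\in2^{\mathbb Z}$ and a range $r_P\ge1$. The Lovász extensions satisfy*
$$f_e\le\sum_{P\in\mathcal P_e}f_P\le C\log^2(2\zeta)\,f_e,\qquad c_P\operatorname{osc}_P\le f_P\le r_Pc_P\operatorname{osc}_P,$$
*and $\sum_{P\in\mathcal P_e}r_P\le C\zeta\log(2\zeta)$.*

We group pieces of equal scale into expanding families. Within such a family, a vector can be flattened on most pieces where its cost is below a threshold $\delta$. Flattening changes each $f_e$ by about $\zeta\delta$. What remains has $\ell_1$-energy about $\delta^{1-q}$, so the volume argument for $q=1$ applies to it. Balancing the two errors gives the next lemma.

**Lemma 8.** *For a symmetric submodular hypergraph and every $k\ge1$, the set $K$ has a $(k,\,CL^Cn\zeta^{q-1}/k)$-partition.*

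## 6 A Hard Family of Hypergraphs

The lower bound uses cut-costs on a common block of nodes that can be switched off in any combination.

**Lemma 9.** *For integers $b\ge2$ and $t\ge1$, there is a set $\Omega$ of size $400b^3t$, with polymatroids $g_1,\dots,g_t$ on $\Omega$ and sets $A_I\subseteq\Omega$ of size $2bt$ for $I\subseteq[t]$, such that $g_l(S)\le|S|$ for all $S$ and*
$$g_l(A_I)\le2t\quad(l\in I),\qquad\qquad g_l(A_I)=2bt\quad(l\notin I).$$

For $q=2$, place these cut-costs on a constant fraction of the lines of an affine plane with $n$ points. Each line then carries $\Theta(\sqrt n)$ hyperedges. A test set $A_I$ on one line costs $\Theta(\sqrt n)$ on the hyperedges of that line, and at most $1$ on those of the $O(n)$ other lines.

If the costs are added, the other lines dominate, which is why cuts can be sparsified. If the costs are squared first, the chosen line remains visible. A sparsifier must then keep half of the hyperedges on every line, which is $\Omega(n^{3/2})$ in total.

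# Appendices

- Appendix A treats arbitrary seminorms and proves Lemmas 4 and 5 and Theorem 6.
- Appendix B treats the dependence on edge size and proves Lemmas 7 and 8 and Theorem 1.
- Appendix C proves Lemma 9, Theorem 2 and Corollary 3.

## A Sparsification guarantee for arbitrary seminorms

### A.1 Technical lemmas

We use three published facts.

**(F1)** [3] If $Z$ is a log-concave random vector and $M$ is a seminorm, then $\Pr[M(Z)>Ct\,\mathbb EM(Z)]\le \exp(-t)$ for all $t\ge1$.

**(F2)** [2] For $s\ge2$, we have $\frac12(\|z+x\|_s^2+\|z-x\|_s^2)\le\|z\|_s^2+(s-1)\|x\|_s^2$.

**(F3)** [12, 14] For $q\ge2$ and linear functionals $\ell_1,\dots,\ell_m$ on $\mathbb R^n$, with $0/0=0$,
$$\sum_i\sup_x\frac{|\ell_i(x)|^q}{\sum_j|\ell_j(x)|^q}\le n^{q/2}.$$

We also use an elementary observation.

**(O)** Suppose $K$ is partitioned into at most $\exp(1)$ cells, and $N_i(x-y)\le a$ within cells. Then $N_i\le2a$ on $K$. Indeed, there are at most two cells, so two of the points $0,x/2,x$ share a cell.

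**Lemma A.1.** *Let $M_1,\dots,M_m$ be seminorms whose common kernel has codimension at most $n$. Put $M=(\sum_iM_i^q)^{1/q}$ and $\Psi=\theta M^a$, where $\theta>0$ and $a\in\{1,q\}$. Let $k\ge1$, and suppose that*
$$\Psi(z+x)+\Psi(z-x)-2\Psi(z)\le k/2\qquad\text{for all }z\text{ and all }x\in X.$$
*Then $X$ has a $\big(k,\,C\log^q(4m)(n/\theta)^{q/a}\big)$-partition with respect to the $M_i$.*

*Proof.* Pass to the quotient by the common kernel, of dimension $n'\le n$. We may assume $n'\ge1$. Let $Z$ have the law $\mu$ with density proportional to $\exp(-\Psi)$. Then $\Psi(Z)$ has the Gamma distribution of shape $n'/a$, so
$$\sum_i(\mathbb EM_i(Z))^q\le\mathbb EM(Z)^q\le C(n/\theta)^{q/a}.$$
By (F1), the symmetric convex set
$$W=\{z:M_i(z)\le C\log(4m)\,\mathbb EM_i(Z)\text{ for all }i\}$$
has $\mu(W)\ge1/2$. For $x\in X$, symmetry and the AM–GM inequality give
$$\mu(W+x)=\tfrac12\big(\mu(W+x)+\mu(W-x)\big)\ge \exp(-k/4)\,\mu(W).$$
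Hence a maximal family of disjoint translates $W+x$, with $x\in X$, has at most $2\exp(k/4)\le\exp(k)$ members. Every point of $X$ differs from one of their centers by an element of $2W$. Assign it to such a center. Two points with the same center differ by an element of $4W$. ∎

**Lemma A.2.** *For $k\ge1$, the set $K$ has a $\big(k,\,C(n\log(4m)/k)^q\big)$-partition. Here $n$ may be replaced by the codimension of the common kernel of the $N_i$.*

*Proof.* Apply Lemma A.1 with $M_i=N_i$, $a=1$ and $\theta=k/4$. Its hypothesis follows from the triangle inequality. ∎

**Lemma A.3.** *Let $q\le2$ and $h\ge1$. Every $X\subseteq K$ with $|X|\le\exp(2h)$ has an $\big(h,\,C\log^q(4m)\,nh^{q-2}\big)$-partition.*

*Proof.* For each $i$ and each $(x,y)\in X^2$, use the Hahn–Banach theorem to choose a linear functional with $|\ell_{i,x,y}|\le N_i$ and $\ell_{i,x,y}(x-y)=N_i(x-y)$. Put $s=4h$ and
$$M_i(z)=\Big(\sum_{x,y\in X}|\ell_{i,x,y}(z)|^s\Big)^{1/s}.$$
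Then $M_i\ge N_i$ on $X-X$. Since $|X|^2\le\exp(s)$, also $M_i\le3N_i$ everywhere.

We claim that
$$\tfrac12\big(\|z+x\|_s^q+\|z-x\|_s^q\big)-\|z\|_s^q\le4s^{q-1}\|x\|_s^q.\tag{1}$$
By homogeneity, assume $\|x\|_s=1$, and put $R=\|z\|_s$. If $R\le s$, the left side is at most $(R+1)^q-R^q\le4s^{q-1}$. If $R>s$, then (F2) and the concavity of $u\mapsto u^{q/2}$ bound it by
$$(R^2+s)^{q/2}-R^q\le sR^{q-2}\le s^{q-1}.$$

By (1), the second differences of $\Psi=\theta\sum_iM_i^q$ in a direction $x\in K$ are at most $C\theta h^{q-1}$. So Lemma A.1 applies with $a=q$, $k=h$ and $\theta=h^{2-q}/(2C)$. The resulting error bound for the $M_i$ implies the same bound for the $N_i$. ∎

### A.2 Proof of Lemma 5

If $k\ge\sqrt n$, then $(n/k)^q\le n^{(q+1)/2}/k$, and Lemma A.2 suffices. Assume $k<\sqrt n$.

Suppose $q\ge2$. Let $x_i$ maximize $N_i$ on $K$, which is compact modulo the common kernel. Choose a linear functional with $|\ell_i|\le N_i$ and $\ell_i(x_i)=N_i(x_i)$. Since $\sum_j|\ell_j(x_i)|^q\le1$, fact (F3) gives $\sum_iN_i(x_i)^q\le n^{q/2}$. Thus the partition with one cell has error at most $2^qn^{q/2}\le2^qn^{(q+1)/2}/k$.

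Suppose $q<2$. Let $k_0$ be the first of $2k,4k,\dots$ that is at least $\sqrt n$. Take the partition of Lemma A.2 with parameter $k_0$, and choose one representative per cell. For $h=k_0/2,k_0/4,\dots,k$, apply Lemma A.3 to the current representatives, and keep one representative per new cell.

Since $k\le h<\sqrt n$, each of these $T\le CL$ partitions has error at most $A=CL^qn^{(q+1)/2}/k$. Every $x\in K$ is joined to a final representative by a chain of $T$ links, one from each partition. Group the points by their final representative. The triangle and Hölder inequalities bound the resulting error by $(2T)^qA$. ∎

### A.3 Proof of Lemma 4

We may assume that $\Lambda\le m$ and that $\varepsilon$ is below a small constant, since otherwise the claim is trivial.

Let $a_i^{(j)}$ be the contribution of $N_i$ to the error of the partition with $k=2^j$. Put
$$u_i=\max_{0\le j\le J}2^ja_i^{(j)},\qquad U=\sum_iu_i\le(J+1)\Lambda.$$
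By (O), terms with $u_i=0$ vanish identically, and we discard them. The other terms satisfy $y_i(x):=N_i(x)/u_i^{1/q}\le2$ on $K$.

Put $\kappa=\varepsilon^{2-\max\{2,q\}}$, $B=\kappa J^2/\varepsilon^2$ and $p_i=\min\{1,Bu_i\}$. Let $\xi_i$ be independent Bernoulli variables with means $p_i$, and define
$$\mathcal E'=\sum_i\frac{\xi_i}{p_i}N_i^q,\qquad Y=\sup_K|\mathcal E'-\mathcal E|.$$
The expected size is at most $BU$. By Markov's inequality and homogeneity, it suffices to prove $\mathbb EY\le C\varepsilon$.

**Approximating chain.** Let $\mathcal Q_j$ be the common refinement of the partitions at levels $0,\dots,j$. It has at most $\exp(2^{j+1})$ cells. Let $y_{i,j}(x)$ be the infimum of $y_i$ over the cell of $\mathcal Q_j$ containing $x$, and put $\eta_j=2^{-j/q}$. Set $y_{i,-1}=0$ and $\eta_{-1}=2$. Then $y_{i,j}$ is nondecreasing in $j$, and
$$y_i-\eta_j\le y_{i,j}\le y_i.$$

Let $\tau_i(x)$ be the first $j\in\{0,\dots,J\}$ with $y_{i,j}(x)\ge\eta_j/\varepsilon$, or $\infty$ if there is none. Put $z_{i,j}=y_{i,\min\{j,\tau_i\}}$. This function is constant on the cells of $\mathcal Q_j$.

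If $\tau_i\le J$, then $z_{i,J}\ge(1-\varepsilon)y_i$. Otherwise $y_i\le2\eta_J/\varepsilon$. Therefore
$$0\le y_i^q-z_{i,J}^q\le q\varepsilon y_i^q+(2/\varepsilon)^q2^{-J}.$$
The choice of $J$ gives $U(2/\varepsilon)^q2^{-J}\le\varepsilon$. So replacing $y_i$ by $z_{i,J}$ in both $\mathcal E$ and $\mathcal E'$ changes $\mathbb EY$ by at most $C\varepsilon(1+\mathbb EY)$. Symmetrization with independent uniform signs $s_i$ now gives
$$\mathbb EY\le C\varepsilon(1+\mathbb EY)+\frac2B\sum_{j=0}^J\mathbb E\sup_K\Big|\sum_{i:p_i<1}s_i\xi_iD_{i,j}\Big|,\tag{2}$$
where $D_{i,j}=z_{i,j}^q-z_{i,j-1}^q$.

**Increments.** We have $0\le D_{i,j}\le qy_i^{q-1}\min\{y_i,\eta_{j-1}\}$. Moreover, $D_{i,j}\ne0$ implies $\tau_i\ge j$, and hence $y_i\le2\eta_{j-1}/\varepsilon$. Using the first bound for $q\le2$, and both for $q>2$, we get
$$D_{i,j}^2\le C\kappa2^{-j}y_i^q.$$
On $K$ we also have $\sum_{i:p_i<1}\xi_iy_i^q\le B\mathcal E'\le B(1+Y)$.

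Condition on $\xi$. The $j$-th supremum in (2) ranges over at most $\exp(2^{j+1})$ signed sums. Each has variance at most $C\kappa2^{-j}B(1+Y)$. By the subgaussian maximal inequality, the conditional expectation of the supremum is at most $C\sqrt{\kappa B(1+Y)}$.

Substituting in (2) gives $\mathbb EY\le C\varepsilon(1+\mathbb EY)$. Since $\mathbb EY$ is finite and $\varepsilon$ is small, $\mathbb EY\le C\varepsilon$. ∎

### A.4 Proof of Theorem 6

After rescaling $\varepsilon$, Lemmas 4 and 5 give the stated bound with $\log(mn/\varepsilon)$ in place of $\log(n/\varepsilon)$.

While $m>(n/\varepsilon)^{C'}$ for a sufficiently large constant $C'$, apply this bound with accuracy $\varepsilon/\log m$. It leaves at most $\sqrt m$ terms. Since $\log m$ at least halves in each round, these accuracies sum to $O(\varepsilon)$. One last application with accuracy $\varepsilon$, followed by rescaling $\varepsilon$, proves the theorem. ∎

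## B Sparsification guarantee for bounded edge size

### B.1 Technical lemmas

The first lemma cuts a hyperedge into two smaller ones. A polymatroid accounts for the cost that is lost.

**Lemma B.1.** *Let $w$ be a symmetric submodular cut-cost on a set $U$ with $|U|\ge2$. There are a partition $U=X\cup Y$ with $|X|,|Y|\le2|U|/3$, symmetric submodular cut-costs $w_X$ on $X$ and $w_Y$ on $Y$, and a polymatroid $g$ on $U$, such that $\bar g\le w$ and*
$$0\le w(S)-w_X(S\cap X)-w_Y(S\cap Y)\le4\bar g(S)\qquad\text{for all }S\subseteq U.$$

*Proof.* Call a set *small* if its size is below $|U|/3$, and *balanced* if its size lies in $[|U|/3,\,2|U|/3]$. Let $X$ be a balanced set of minimum cost $\lambda$, and let $Y=U\setminus X$. Define
$$g(S)=\min\big(\{\lambda\}\cup\{w(Z):Z\supseteq S,\ Z\text{ small}\}\big).$$
This function is monotone and vanishes at $\emptyset$.

We check submodularity for sets $S_1,S_2$. If either has value $\lambda$, the inequality follows from monotonicity. Otherwise take minimizing small sets $Z_1,Z_2$. Their intersection is small, and their union is small or balanced. Hence
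$$g(S_1\cap S_2)+g(S_1\cup S_2)\le w(Z_1\cap Z_2)+w(Z_1\cup Z_2)\le g(S_1)+g(S_2).$$
Every set is small, balanced or the complement of a small set, so $\bar g\le w$.

For $T\subseteq X$, put
$$w_X(T)=\tfrac12\big(w(T)+w(X\setminus T)-\lambda\big),$$
and define $w_Y$ in the same way. These are symmetric submodular cut-costs. Write $w'(S)=w_X(S\cap X)+w_Y(S\cap Y)$.

Symmetry and submodularity give
$$w(S\cap X)+w(Y\setminus S)=w(S\cap X)+w(S\cup X)\le w(S)+\lambda.$$
The same holds with $X$ and $Y$ exchanged, so $w'\le w$. Subadditivity, applied to $S$ and to $U\setminus S$, gives $w'\ge w-\lambda$.

Now let $S\subseteq Z$ with $Z$ small. At least one of $X\cup Z$ and $X\setminus Z$ is balanced, and $w(X\setminus Z)\le w(X\cup Z)+w(Z)$. In either case $w(X\cup Z)\ge\lambda-w(Z)$. Submodularity then gives $w(X\cap Z)\le2w(Z)$. We also have
$$w(X\setminus S)+w(Z)\ge w(X\cup Z)+w((X\cap Z)\setminus S),$$
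$$w((X\cap Z)\setminus S)\ge w(S\cap X)-w(X\cap Z).$$
Together these yield $w(X\setminus S)\ge\lambda+w(S\cap X)-4w(Z)$. Equivalently,
$$w_X(S\cap X)\ge w(S\cap X)-2w(Z).$$
The set $Y$ is also a balanced set of minimum cost, so the same bound holds for $Y$. Adding the two gives $w'(S)\ge w(S)-4w(Z)$.

Thus $w-w'\le4g$. Since $w-w'$ is symmetric, $w-w'\le4\bar g$. ∎

The *rank* of a family of node sets is the number of nodes minus the number of connected components. A family is *$\gamma$-expanding* if, for every node set $S$, the number of members cut by $S$ is at least
$$\gamma\cdot\min\{\#\text{members inside }S,\ \#\text{members disjoint from }S\}.$$
Families may contain repeated members.

**Lemma B.2.** *Let $M\ge2$ and $\gamma=1/(2\log_2M)$. A family $\mathcal F$ of at most $M$ nonempty sets can be partitioned into $\gamma$-expanding groups whose ranks sum to at most $(1+\log_2M)\operatorname{rank}\mathcal F$.*

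*Proof.* Start with one group. Whenever some $S$ violates expansion in a group, set aside the members cut by $S$, and divide the rest into the two sides. Charge the members set aside equally to the members of the smaller side.

Each member is charged at most $\log_2M$ times, and less than $\gamma$ each time. So at most half of the family is set aside. The final groups use disjoint node sets, so their ranks sum to at most $\operatorname{rank}\mathcal F$. Repeat the procedure on the members set aside. ∎

**Lemma B.3.** *Let $\mathcal G$ be a $\gamma$-expanding family of at most $M$ nonempty sets, with $\gamma\le1$ and $M\ge2$. Suppose all but $a$ of its members satisfy $\operatorname{osc}_P(x)\le\omega$. Then there is an interval $I$ of length at most $C\omega\gamma^{-1}\log M$ such that, for all but $8a/\gamma$ members $P$, every value of $x$ on $P$ lies in $I$.*

*Proof.* Let $h_0$ be a median of the numbers $\min_Px$. For $h\ge h_0$, let $T(h)$ count the members that meet $\{x>h\}$, and let $Q(h)$ count those inside it. Then $Q(h)\le|\mathcal G|/2$, so expansion gives
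$$T(h)-Q(h)\ge\gamma\min\{Q(h),\,2Q(h)-T(h)\}.$$
In either case $T(h)\ge(1+\gamma/2)Q(h)$.

A member with oscillation at most $\omega$ that meets $\{x>h+\omega\}$ lies inside $\{x>h\}$. Therefore
$$T(h+\omega)\le\frac{T(h)}{1+\gamma/2}+a.$$
After $C\gamma^{-1}\log M$ steps from $h_0$, we have $T<1+3a/\gamma$. Since $T$ and $a$ are integers, this implies $T\le4a/\gamma$.

At most half of the members lie inside $\{x<h_0\}$, so the same argument works below $h_0$. ∎

### B.2 Proof of Lemma 7

Apply Lemma B.1 to $w_e$, then to $w_X$ and $w_Y$, and continue down to singletons. This produces $O(\log(2\zeta))$ levels of sets $U$, each with a polymatroid $g_U$. On each level the sets are disjoint, and their cut-costs sum to at most $w_e$. Telescoping gives
$$w_e\le4\sum_U\bar g_U\le C\log(2\zeta)\,w_e.\tag{3}$$

Fix $U$ and put $g=4g_U$. For $c\in2^{\mathbb Z}$, let
$$U_c=\{v\in U:c\le g(\{v\})<2c\},\qquad P_c=\{v\in U:g(\{v\})\ge c\},$$
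and let $\psi_c(S)=\min\{g(S\cap P_c),\,g(P_c\setminus S)\}$. For each nonempty $U_c$, create the piece $P=P_c$ with
$$w_P=\min\{\psi_c,\ 2c|U_c|\},\qquad c_P=c,\qquad r_P=2|U_c|.$$
A truncated polymatroid is a polymatroid, so $w_P$ is symmetric and submodular. Every proper split of $P$ costs between $c$ and $r_Pc$, which gives the bounds in terms of $\operatorname{osc}_P$. The ranges of the pieces created from $U$ sum to at most $2|U|$, which gives the bound on $\sum_P r_P$.

Subadditivity gives $\psi_c-\psi_{2c}\le\min\{\psi_c,\,2c|U_c|\}$. Nodes with $g(\{v\})=0$ do not affect $g$. Summing over $c$ therefore gives $\bar g\le\sum_Pw_P$, where $P$ ranges over the pieces created from $U$.

Conversely, $w_P(S)\le\bar g(S)$ always, and $w_P(S)=0$ if $c_P>\bar g(S)$. The pieces with $c_P<\bar g(S)/\zeta$ contribute at most $2\bar g(S)$ in total. At most $1+\log_2\zeta$ scales remain. Hence $\sum_Pw_P\le(3+\log_2\zeta)\bar g$. Combining these bounds with (3) proves the lemma. ∎

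### B.3 Proof of Lemma 8

We first control half of any given set of hyperedges.

**Claim B.4.** *Let $E'\subseteq E$ have $m'\ge1$ hyperedges, and let $k>0$. There is a partition of $K$ into at most $\exp(k)$ cells such that at least half of the hyperedges $e\in E'$ satisfy*
$$f_e(x-y)^q\le CL^C\,\frac{n\zeta^{q-1}}{km'}\qquad\text{for all }x,y\text{ in a common cell}.$$

*Proof.* By (O), the case $k<1$ follows from the case $k=1$ by using a single cell. Assume $k\ge1$, and put
$$\delta=\Big(\frac{n}{\zeta km'}\Big)^{1/q}\ge\frac1{km}.$$
Consider the pieces of all hyperedges in $E'$. Let $R=C\zeta L$ be an upper bound on $\sum_{P\in\mathcal P_e}r_P$. There are at most $mR$ pieces, and $\sum_Pf_P(x)\le CL^2m$ for $x\in K$.

**Separating the scales.** Let $\Gamma\ge2$ be a power of two. For each scale $c$, contract the connected components formed by the pieces of scale at least $\Gamma c$, and fix one representative node per component. Let $x^c$ give each node the value of $x$ at its representative. For $x\in K$,
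$$\|x-x^c\|_\infty\le\sum_{P:\,c_P\ge\Gamma c}\operatorname{osc}_P(x)\le\frac{CL^2m}{\Gamma c}.$$
We can choose $\Gamma$ with $\log\Gamma\le CL$ so that the right side is at most $\delta/(2Rc)$. Every piece of scale $c$ then satisfies
$$f_P(x-x^c)\le\delta.\tag{4}$$

Let $\nu(c)\le n$ be the rank of the family of pieces of scale at least $c$. After contraction, the pieces of scale $c$ have rank at most $\nu(c)-\nu(\Gamma c)$. These differences sum to at most $n\log_2\Gamma$.

Apply Lemma B.2 to the contracted pieces of each scale. We obtain $1/(CL)$-expanding groups with total rank $n'\le CnL^2$. These groups do not depend on $x$.

**Flattening.** Fix $x\in K$, and call a piece *active* if $f_P(x)>\delta$. Put $F_e=\sum_{P\in\mathcal P_e}f_P(x)\le CL^2f_e(x)$. Then
$$\sum_{P\text{ active}}f_P(x)\le\sum_{e:\,F_e>\delta}F_e\le\delta^{1-q}\sum_eF_e^q\le CL^{2q}\delta^{1-q}.\tag{5}$$

Let $\mathcal G$ be a group of scale $c$ with $a$ active pieces. By (4), its inactive pieces have $\operatorname{osc}_P(x^c)\le2\delta/c$. Lemma B.3 gives an interval $I$ of length at most $CL^2\delta/c$. Let $\pi_I$ be the coordinatewise projection onto $I$, and put
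$$x^{\mathcal G}=x^c-\pi_I(x^c).$$
By (4) and the length of $I$,
$$f_P(x-x^{\mathcal G})\le CL^2r_P\delta\qquad\text{for }P\in\mathcal G.\tag{6}$$

The vector $x^{\mathcal G}$ vanishes on all but $CLa$ pieces of $\mathcal G$. The map $u\mapsto u-\pi_I(u)$ is nondecreasing and 1-Lipschitz, so $f_P(x^{\mathcal G})\le f_P(x^c)\le f_P(x)+\delta$. Consequently
$$\sum_{P\in\mathcal G}f_P(x^{\mathcal G})\le CLa\delta+\sum_{P\in\mathcal G\text{ active}}f_P(x)\le CL\sum_{P\in\mathcal G\text{ active}}f_P(x).\tag{7}$$

**Covering the remainder.** Consider tuples $(z^{\mathcal G})_{\mathcal G}$, where $z^{\mathcal G}$ is a function on the contracted nodes of $\mathcal G$. The seminorm $\sum_{\mathcal G}\sum_{P\in\mathcal G}f_P(z^{\mathcal G})$ has a kernel of codimension $n'$. By (5) and (7), each tuple $(x^{\mathcal G})_{\mathcal G}$ lies in its ball of radius $CL^{2q+1}\delta^{1-q}$.

Apply Lemma A.2 with exponent $1$ to this ball, and pull the partition back to $K$. We get at most $\exp(k)$ cells and numbers $\beta_P$ such that $f_P(x^{\mathcal G}-y^{\mathcal G})\le\beta_P$ within cells, and
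$$\sum_P\beta_P\le CL^{2q+4}\,\frac{n\delta^{1-q}}k=CL^{2q+4}\,m'\zeta\delta.$$
For $x,y$ in a common cell, (6) gives
$$f_e(x-y)\le\sum_{P\in\mathcal P_e}f_P(x-y)\le CL^3\zeta\delta+\sum_{P\in\mathcal P_e}\beta_P.$$
By Markov's inequality, the right side is at most $CL^{2q+4}\zeta\delta$ for at least half of $E'$. Finally, $(\zeta\delta)^q=n\zeta^{q-1}/(km')$. ∎

To prove Lemma 8, put $T=1+\lfloor\log_2m\rfloor$. Apply the claim to $E$ with parameter $k/T$, remove the hyperedges that it controls, and repeat. After at most $T$ rounds no hyperedge remains.

The common refinement of these partitions has at most $\exp(k)$ cells. The hyperedges removed in one round contribute at most $CL^CTn\zeta^{q-1}/k$ to its error. Since $T\le CL$, the lemma follows. ∎

### B.4 Proof of Theorem 1

If $\zeta\ge\sqrt n$, apply Theorem 6. Otherwise combine Lemmas 4 and 8. A reweighting is again a symmetric submodular hypergraph of edge size at most $\zeta$. So the iteration in Appendix A.4 removes the dependence on $m$. ∎

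## C Lower bound and consequences for HFD

### C.1 Proof of Lemma 9

This is the construction of [1]. We include a proof for our parameters.

Put $s=2bt$, $a=200b^2$ and $\Omega=[s]\times[a]$. Independently for each $I\subseteq[t]$, let $A_I$ contain one uniformly random element from each of the $s$ rows. For a collection $\mathcal J$ of indices, write $A(\mathcal J)=\bigcup_{I\in\mathcal J}A_I$.

Fix $\mathcal J$ of size $j\le4b$, and reveal its $sj$ entries one at a time. Each repeats an earlier entry with conditional probability at most $j/a$. The probability of at least $tj$ repetitions is therefore at most
$$\binom{sj}{tj}\Big(\frac ja\Big)^{tj}\le\Big(\frac{3sj}{ta}\Big)^{tj}\le8^{-tj}.$$
There are at most $2^{tj}$ such collections, and $\sum_{j\ge1}4^{-tj}<1$. We can thus fix sets with
$$|A(\mathcal J)|\ge(s-t)|\mathcal J|\qquad\text{whenever }|\mathcal J|\le4b.\tag{8}$$

The function
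$$F(S,\mathcal J)=|S\cup A(\mathcal J)|-(s-2t)|\mathcal J|$$
is jointly submodular in $(S,\mathcal J)$. By (8), it is at least $t|\mathcal J|$ when $|\mathcal J|\le4b$. Define
$$g_l(S)=\min\Big\{s,\ \min_{\mathcal J}F(S,\mathcal J)\Big\},$$
where $\mathcal J$ ranges over collections of at most $2b$ indices that all contain $l$. Then $g_l$ is monotone, and $0\le g_l(S)\le|S|$.

For submodularity, it suffices to consider sets $S_1,S_2$ with values below $s$, attained by $\mathcal J_1,\mathcal J_2$. We have
$$g_l(S_1)+g_l(S_2)\ge F(S_1\cap S_2,\mathcal J_1\cap\mathcal J_2)+F(S_1\cup S_2,\mathcal J_1\cup\mathcal J_2).$$
The first term is at least $g_l(S_1\cap S_2)$. The second is at least $g_l(S_1\cup S_2)$, because either $|\mathcal J_1\cup\mathcal J_2|\le2b$ or the term exceeds $2bt=s$.

If $l\in I$, then $g_l(A_I)\le F(A_I,\{I\})=2t$. If $l\notin I$, then $I$ belongs to no admissible $\mathcal J$. For nonempty $\mathcal J$, applying (8) to $\mathcal J\cup\{I\}$ gives $F(A_I,\mathcal J)\ge s+t(|\mathcal J|-1)\ge s$. Also $F(A_I,\emptyset)=s$. Hence $g_l(A_I)=s$. ∎

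### C.2 Proof of Theorem 2

Put $b=\lceil9D\rceil$ and $t=\lfloor\rho/(1600b^3)\rfloor$. If $t=0$, the claimed bound is at most $n/3$ for a suitable $C$, and a matching with $\lfloor n/2\rfloor$ edges proves it.

Assume $t\ge1$. Take the objects of Lemma 9, and put $s=2bt$. Note that $|\Omega|\le\rho/4$.

**Blocks.** Choose a prime $\nu$ between $|\Omega|$ and $2|\Omega|$, and regard $\Omega$ as a subset of $\mathbb F_\nu$. Put
$$R=\Big\lceil\frac{t^{q-1}}{bq^q}\Big\rceil\le\nu^{\lceil q\rceil-1}.$$
Choose $R$ polynomials over $\mathbb F_\nu$ with degree below $\lceil q\rceil$ and constant term zero, and add all $\nu$ constants to each. The graphs of the resulting polynomials in $\Omega\times\mathbb F_\nu$ are the *blocks*. Identify each block with $\Omega$ by projection. Each node lies in exactly $R$ blocks, and two blocks share fewer than $q$ nodes.

Take $\lfloor n/(2|\Omega|\nu)\rfloor$ disjoint copies of this system. Since $|\Omega|\nu\le n/8$, there are at least $nR/(4|\Omega|)$ blocks in total.

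For a set $S$ of size $s$ inside a block $B$,
$$\sum_{B'\ne B}|S\cap B'|^q\le q^q\sum_{B'\ne B}|S\cap B'|=q^qs(R-1)\le(2t)^q.\tag{9}$$

**Hyperedges.** Add new nodes $z,z_1,\dots,z_t$. For each block $B$ and each $l\in[t]$, create the hyperedge $B\cup\{z,z_l\}$ with weight $1$ and cut-cost
$$w_{B,l}(S)=\begin{cases}g_l(S\cap B),&z\notin S,\\ g_l(B\setminus S),&z\in S.\end{cases}$$
The node $z_l$ serves only to make the hyperedges distinct. There are at most $n$ nodes, and the edge size is $|\Omega|+2\le\zeta$.

This cut-cost is symmetric. For two sets that both contain $z$ or both omit it, the submodular inequality follows from that of $g_l$. For the remaining pairs it follows from the monotonicity of $g_l$.

**Every block keeps half of its hyperedges.** Consider a reweighting as in the theorem, and let $W_B$ be its total weight on the hyperedges of block $B$.

First take $S=A_\emptyset$ inside $B$. By Lemma 9 and (9),
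$$W_Bs^q\le\mathcal E'(1_S)\le D\,\mathcal E(1_S)\le Dt\big(s^q+(2t)^q\big).$$
So $W_B\le2Dt$ for every block.

Now let $I$ be the set of $l$ for which hyperedge $(B,l)$ has positive new weight. Suppose $|I|\le t/2$, and take $S=A_I$ inside $B$. The deleted hyperedges of $B$ alone give $\mathcal E(1_S)\ge ts^q/2$. On the other hand, Lemma 9 and (9) give
$$\mathcal E'(1_S)\le W_B(2t)^q+\sum_{B'\ne B}W_{B'}|S\cap B'|^q\le4Dt(2t)^q=\frac{4D}{b^q}\,ts^q<\frac{ts^q}2.$$
This contradicts $\mathcal E(1_S)\le\mathcal E'(1_S)$.

Hence every block keeps more than $t/2$ hyperedges. Using $t\ge\rho/(3200b^3)$ and $b\le10D$, the size of the reweighting is at least
$$\frac t2\cdot\frac{nR}{4|\Omega|}=\frac{nR}{3200b^3}\ge\frac{n\rho^{q-1}}{CD^{3q+1}}.\qquad∎$$

### C.3 Proof of Corollary 3

The penalty in the definition of $\operatorname{val}$ is homogeneous of degree $q$. Rescaling $x$ shows that multiplying the penalty by $\lambda>0$ multiplies the supremum by $\lambda^{1-p}$. An $\varepsilon$-sparsifier changes the penalty by a factor in $[1-\varepsilon,1+\varepsilon]$, which proves the first statement.

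For the converse, let $G$ equal $\mathcal E/q$ on $\mathbb R^V_{\ge0}$ and $+\infty$ elsewhere, and define $G'$ from $\mathcal E'$ in the same way. Then $\operatorname{val}(\Delta,0)=G^*(\Delta-d)$, where $G^*$ is the convex conjugate.

Since $d>0$, the vectors $\Delta-d$ fill a neighborhood of the origin. By homogeneity, $(G')^*\le G^*\le D^{p-1}(G')^*$ holds everywhere. Taking conjugates again gives $\mathcal E\le\mathcal E'\le D\mathcal E$ on $\mathbb R^V_{\ge0}$. This includes all indicator vectors, so Theorem 2 applies. ∎
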